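# Optimal accuracy of smoothed combined programs for generic simple bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing augmented Lagrangian method of Xu and Ye keeps the lower level first order condition as a constraint and replaces the value function by a smooth function. We determine how accurate this replacement can be, measured by the largest lower level optimality gap of a point accepted by the smoothed program. We assume that the lower level objective is $C^\infty$, has interior minimizers, and satisfies a transversality condition which is generic in all dimensions. Among gradient consistent smoothing functions that majorize the value function and have $\rho$-Lipschitz gradients, the least possible gap near an interior upper level point $x$ is $(\kappa(x)+o(1))/\rho$, where $\kappa(x)$ is the value of an explicit convex problem. This constant is positive exactly when the lower level has at least three solutions, or two degenerate ones. If there are never more than two solutions and all are nondegenerate, a finite smoothing parameter can give an exact reformulation. In that case a reweighting of the integral entropy function also reduces its gap near ties from order $\rho^{-1}\ln\rho$ to $O(\rho^{-2})$.

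**Key Words.** Bilevel program, combined program, value function, smoothing function, lower bound, exact reformulation.

**2020 Mathematics Subject Classification.** 65K10, 90C26, 90C31.

## 1 Introduction.

This paper studies the limits of smoothing methods for the simple bilevel program

$$\text{(SBP)}\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x):=\operatorname*{argmin}_{y'\in Y}f(x,y').$$

The sets $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are compact and convex with nonempty interiors, $F$ is continuous, and $f\in C^\infty(\mathbb R^n\times\mathbb R^m)$ need not be convex. We write $V(x):=\min_{y\in Y}f(x,y)$. As in Xu and Ye [14], the following condition is in force throughout.

**Assumption 1.1** *$S(x)\subseteq\operatorname{int}Y$ for all $x\in X$.*

Mirrlees [9] showed that the first order condition alone cannot replace the lower level problem. The combined program of Ye and Zhu [16] uses it together with the value function. For $W:\mathbb R^n\to\mathbb R$, consider

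$$\begin{array}{lll}(\mathrm{CP}_W)\qquad&\min&F(x,y)\\ &\text{s.t.}&f(x,y)-W(x)\le0,\quad\nabla_yf(x,y)=0,\quad(x,y)\in X\times Y.\end{array}$$

The choice $W=V$ gives the combined program (CP), which is equivalent to (SBP) but nonsmooth. Xu and Ye [14] apply an augmented Lagrangian method to $(\mathrm{CP}_W)$, where $W$ is the integral entropy function of Lin, Xu and Ye [8],

$$\gamma_\rho(x):=-\rho^{-1}\ln\int_Y\exp[-\rho f(x,y)]\,dy,$$

and they let $\rho\to\infty$. Their framework, like the SQP method in [15], allows other gradient consistent smoothing functions. The price of accuracy is a large Lipschitz constant for $\nabla W$, which controls the guaranteed step size in the subproblems. We ask how much accuracy a given Lipschitz constant can buy, and whether $\rho$ must tend to infinity at all.

Earlier work compares $W$ with $V$. Error bounds for $\gamma_\rho$ are given in [13], and further smoothing functions are constructed in [1]. The closest optimality results known to us are those of Samakhoana and Grimmer. They characterize the best uniform smoothings of sublinear functions [10] and prove the near optimality of log-sum-exp [11].

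The uniform error is not the right measure for (CP), because the first order condition already rejects most points with $V(x)<f(x,y)\le W(x)$. We therefore define

$$S_W(x):=\{y\in Y:\nabla_yf(x,y)=0,\ f(x,y)\le W(x)\},\qquad e_W(x):=\max_{y\in S_W(x)}\big(f(x,y)-V(x)\big).$$

For $x\in X$, the set $S_W(x)$ contains $S(x)$ if $W(x)\ge V(x)$, and is empty otherwise. We call $W$ *exact* if $S_W=S$ on $X$.

The gap $e_W$ also controls the leader's error. Suppose that (CP) is globally partially calm with modulus $\lambda\ge0$, that is, $F+\lambda(f-V)\ge\operatorname{val}(\mathrm{CP})$ at all points of $X\times Y$ with $\nabla_yf=0$. Then $W\ge V$ implies

$$0\le\operatorname{val}(\mathrm{CP})-\operatorname{val}(\mathrm{CP}_W)\le\lambda\sup_Xe_W.\tag{1.1}$$

Our main result gives, for generic $f$, the exact asymptotic constant in the best possible gap of a gradient consistent smoothing from above. A tie between two nondegenerate lower level solutions costs nothing, although $V$ has a kink there. A tie between three forces an error of order $1/\rho$. The lower bounds concern the accuracy of $(\mathrm{CP}_W)$, not iteration counts or reformulations with several value constraints.

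Describing the feasible set through competing local minima goes back to Mirrlees [9]. For $n=1$, its generic structure and the generic partial calmness of (CP) are studied in [5] and [6]. In higher dimensions degenerate solutions occur stably, and we handle them by a splitting argument.

Section 2 proves the lower bound and constructs a family that attains it. Section 3 treats exactness and improves the integral entropy function. Section 4 gives examples, including one where the sharp constant also governs the leader's optimal value.

Norms are Euclidean, and co denotes the convex hull. A maximum over the empty set is zero. A point $y\in Y$ is *stationary* for $x$ if $\nabla_yf(x,y)=0$, and *degenerate* if in addition $\nabla^2_{yy}f(x,y)$ is singular. By Danskin's theorem [3], the Clarke generalized gradient of $V$ is $\partial V(x)=\operatorname{co}\{\nabla_xf(x,y):y\in S(x)\}$. Both $S$ and $\partial V$ are locally bounded and have closed graphs.

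## 2 Optimal smoothing for generic combined programs

We parametrize smoothing functions by the Lipschitz constants of their gradients.

**Definition 2.1 (Admissible family)** *A family of $C^1$ functions $W_\rho:\mathbb R^n\to\mathbb R$, defined for large $\rho$, is admissible if*

(a) *for each $x\in X$, $W_\rho(z)\to V(x)$ and $\operatorname{dist}(\nabla W_\rho(z),\partial V(x))\to0$ as $z\to x$ and $\rho\to\infty$;*

(b) *$W_\rho\ge V$ on $X$, and $\nabla W_\rho$ is $\rho$-Lipschitz on $X$.*

Condition (a) expresses the smoothing and gradient consistency properties [2, 14]. The inequality in (b) says that no feasible point is lost.

Let $y_1,\dots,y_r$ be distinct points of $S(\bar x)\subseteq\operatorname{int}Y$, and put

$$a_i:=\nabla_xf(\bar x,y_i),\qquad K_i:=\ker\nabla^2_{yy}f(\bar x,y_i),\qquad J:=\{i:K_i\ne\{0\}\}.$$

The Hessian is positive definite on $K_i^\perp$. Hence, for small $\delta>0$, the reduced function

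$$\psi_i(x,s):=\min\{f(x,y_i+s+z):z\in K_i^\perp,\ \|z\|\le\delta\},\qquad s\in K_i,$$

is $C^\infty$ near $(\bar x,0)$. Define

$$T(x):=\Big(\big(\psi_i(x,0)-\psi_1(x,0)\big)_{i=2}^r,\ \big(\nabla_s\psi_i(x,0),\nabla^2_{ss}\psi_i(x,0)\big)_{i\in J}\Big),$$

where the Hessians take values in the symmetric forms on $K_i$. Note that $T(\bar x)=0$.

**Definition 2.2 (Regularity)** *The function $f$ is regular at $\bar x$ if $S(\bar x)=\{y_1,\dots,y_r\}$ is a finite subset of $\operatorname{int}Y$ and the derivative of $T$ at $\bar x$ is surjective.*

Since $\nabla_x\psi_i(\bar x,0)=a_i$, regularity implies that $a_1,\dots,a_r$ are affinely independent. If all $y_i$ are nondegenerate, it says nothing more.

**Proposition 2.1** *For all $n$ and $m$, there is a residual subset of $C^\infty(\mathbb R^n\times\mathbb R^m)$, in the Whitney topology, whose members are regular at every $\bar x$ with $S(\bar x)\subseteq\operatorname{int}Y$.*

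**Proof.** Fix $r$ and $k_1,\dots,k_r$. Consider the $r$-tuples of 2-jets at distinct points that have the same $x$-component, equal values, zero $y$-gradients, and $y$-Hessians of coranks $k_1,\dots,k_r$. They form a submanifold, in which each corank condition is locally the vanishing of a Schur complement. By the multijet transversality theorem [4, Chapter II, Theorem 4.13], the functions whose multijets are transverse to all these countably many submanifolds form a residual set.

Take such an $f$ and any distinct $y_1,\dots,y_r\in S(\bar x)$. Transversality says that the defining equations form a submersion. Use the equality of the $x$-components and the $K_i^\perp$-components of the gradient equations to eliminate variables. The remaining equations give the submersion

$$(x,s_1,\dots,s_r)\mapsto\Big(\big(\psi_i(x,s_i)-\psi_1(x,s_1)\big)_{i=2}^r,\ \big(\nabla_s\psi_i(x,s_i),\nabla^2_{ss}\psi_i(x,s_i)\big)_{i\in J}\Big).$$

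Each $\psi_i(\bar x,\cdot)$ has a local minimum at $0$ with zero Hessian, so its third derivatives vanish there too. Thus all $s_i$-derivatives of the displayed map vanish at $(\bar x,0)$, and $T$ is a submersion at $\bar x$. In particular $r\le n+1$. So $S(\bar x)$ is finite, and we may take all of its points. ■

**Assumption 2.1** *The function $f$ is regular at every point of $X$.*

We now introduce the optimal constant. For $a,b,\xi\in\mathbb R^n$, let

$$\varphi(a,b,\xi):=\inf_{0<t\le1}\frac{\|(1-t)a+tb-\xi\|^2}{2t}.\tag{2.1}$$

The quotient equals $\|\xi-a\|^2/(2t)-(b-a)^T(\xi-a)+t\|b-a\|^2/2$, which is jointly convex in $(\xi,t)$. Minimizing over $t$ gives

$$\varphi(a,b,\xi)=\begin{cases}\|b-a\|\,\|\xi-a\|-(b-a)^T(\xi-a),&\|\xi-a\|\le\|b-a\|,\\[1mm] \frac12\|\xi-b\|^2,&\|\xi-a\|\ge\|b-a\|.\end{cases}\tag{2.2}$$

Hence $\varphi$ is continuous, nonnegative and convex in $\xi$. It vanishes exactly when $\xi$ lies on the segment $[a,b]$.

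**Definition 2.3** *Let $P(x)$ be the set of pairs $(y,y')\in S(x)\times S(x)$ such that $y\ne y'$ or $y$ is degenerate. Put*

$$\kappa(x):=\min_{\xi\in\mathbb R^n}\ \max_{(y,y')\in P(x)}\varphi\big(\nabla_xf(x,y),\nabla_xf(x,y'),\xi\big).$$

*Define $\kappa_0(x)$ in the same way, using only pairs with $y\ne y'$.*

Both minima are attained in $\partial V(x)$, because projecting $\xi$ onto this set increases none of the relevant distances in (2.1).

When $f$ is regular at $\bar x$, we use the following notation. Choose disjoint closed balls $B_i\subseteq\operatorname{int}Y$ centered at $y_i$. Let $y_i(x)$ minimize $f(x,\cdot)$ over $B_i$, and put $v_i(x):=f(x,y_i(x))$. Then $y_i(x)\to y_i$ as $x\to\bar x$. For $x$ near $\bar x$, the point $y_i(x)$ is therefore stationary, and

$$V(x)=\min_iv_i(x),\qquad v_i(x)=V(\bar x)+a_i^T(x-\bar x)+o(\|x-\bar x\|).\tag{2.3}$$

The first lemma finds points that a smoothed program cannot reject.

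**Lemma 2.1** *Let $f$ be regular at $\bar x\in\operatorname{int}X$ and let $\{W_\rho\}$ be admissible. Suppose that $\rho_k\to\infty$ and $\nabla W_{\rho_k}(\bar x)\to\xi$. For $i\ne j$ and $\tau<\varphi(a_i,a_j,\xi)$, there is $d\in\mathbb R^n$ with $(a_i-a_j)^Td\ge\tau$ such that $x^k:=\bar x+d/\rho_k$ satisfies $y_i(x^k)\in S_{W_{\rho_k}}(x^k)$ for all large $k$.*

**Proof.** Let $w(d):=\liminf_k\rho_k\big(W_{\rho_k}(\bar x+d/\rho_k)-V(\bar x)\big)$, which may be $+\infty$. By (2.3), the required inclusion holds whenever $w(d)>a_i^Td$. Condition (b) of Definition 2.1 gives

$$w(d)\ge\xi^Td-\tfrac12\|d\|^2.\tag{2.4}$$

Condition (a) and the mean value theorem give

$$w(d+h)\ge w(d)+\min_la_l^Th.\tag{2.5}$$

Put $\alpha:=\|\xi-a_i\|$, $\ell:=\|a_j-a_i\|$ and $\bar\varphi:=\varphi(a_i,a_j,\xi)$.

(i) Suppose that $\alpha\le\ell$. If $\alpha=0$, then $\bar\varphi=0$ and $d=0$ works. Otherwise (2.4) gives $w(d)>a_i^Td$ on the open ball with center $\xi-a_i$ and radius $\alpha$. The supremum of $(a_i-a_j)^Td$ on this ball is $\alpha\ell-(a_j-a_i)^T(\xi-a_i)=\bar\varphi>\tau$.

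(ii) Suppose that $\alpha>\ell$. Let $d_0:=\xi-a_j$, so that $\bar\varphi=\frac12\|d_0\|^2$. Then

$$w(d_0)\ge a_j^Td_0+\bar\varphi,\qquad\tau_0:=(a_i-a_j)^Td_0=\bar\varphi-\tfrac12(\alpha^2-\ell^2)<\bar\varphi.$$

We may assume $\tau\ge\tau_0$. By affine independence there is $h$ with $(a_i-a_j)^Th=1$ and $(a_l-a_j)^Th=0$ for $l\ne i$. Take $d:=d_0+(\tau-\tau_0)h$. Then $(a_i-a_j)^Td=\tau$, and (2.5) yields

$$w(d)\ge a_j^Td+\bar\varphi>a_j^Td+\tau=a_i^Td.\qquad■$$

The second lemma splits all degenerate solutions at once, without breaking any tie.

**Lemma 2.2** *Let $f$ be regular at $\bar x$. There is a sequence $x^k\to\bar x$ such that every pair in $P(\bar x)$ is a limit of pairs of distinct points of $S(x^k)$.*

**Proof.** If $J=\emptyset$, take $x^k=\bar x$. Otherwise write $p=((c_i)_{i=2}^r,(b_i)_{i\in J})$ with $c_i\in\mathbb R$ and $b_i\in K_i$. Set $c_1:=0$, and $b_i:=0$ for $i\notin J$. Since $T$ is a submersion, there is a smooth map $x(p,t)$, defined near zero, with $x(0,0)=\bar x$ and

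$$T(x(p,t))=\big((c_i)_{i=2}^r,\ (b_i,-tI)_{i\in J}\big).$$

Put

$$\Psi_i(p,t,s):=\psi_i(x(p,t),s)-\psi_1(x(p,t),0),\qquad h_i(s):=\Psi_i(0,0,s)\ge0,$$

and define $R_i$ by

$$\Psi_i(p,0,s)=h_i(s)+c_i+b_i^Ts+R_i(p,s).\tag{2.6}$$

Then $R_i(0,s)=0$, $R_i(p,0)=0$ and $\nabla_sR_i(p,0)=0$. Let $Q:=\{p:|c_i|\le\beta,\ \|b_i\|\le\beta\text{ for all }i\}$. For small $\beta$ and $s$, Taylor's formula gives

$$|R_i(p,s)|\le C\beta\|s\|^2,\qquad p\in Q,$$

with $C$ independent of $\beta$. Fix a small $\sigma\in(0,\frac14]$ with $C\sigma\le\frac12$. We may assume that the sets

$$N_i:=\{y_i+s+z:s\in K_i,\ z\in K_i^\perp,\ \|s\|\le\sigma,\ \|z\|\le\delta\}$$

are disjoint subsets of $\operatorname{int}Y$.

Let $\mu_i(p,t)$ and $A_i(p,t)$ be the minimum and the set of minimizers of $\Psi_i(p,t,\cdot)$ over $\|s\|\le\sigma$. Define

$$u_i(p,s):=s+\beta^{-2}R_i(p,s)b_i.$$

For $p\in Q$ and $\|s\|\le\sigma$ we have $\|u_i(p,s)-s\|\le\|s\|/2$. So $u_i(p,s)=0$ only if $s=0$. Now set

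$$\Theta(p,t):=\big\{(\mu_1(p,t)-\mu_i(p,t))_{i=2}^r\big\}\times\prod_{i\in J}\operatorname{co}\{u_i(p,s):s\in A_i(p,t)\}.$$

This map is bounded, has nonempty convex values and has a closed graph.

At $t=0$ it points strictly into $Q$ on each face. Indeed, (2.6) gives $c_i-\beta/2\le\mu_i(p,0)\le c_i$ for all $i$, and hence

$$c_i(\mu_1-\mu_i)<0\qquad\text{if }|c_i|=\beta.\tag{2.7}$$

If $\|b_i\|=\beta$, then $\nabla_s\Psi_i(p,0,0)\ne0$, so $\mu_i(p,0)<c_i$. For $s\in A_i(p,0)$ we then have $b_i^Tu_i(p,s)=\mu_i(p,0)-c_i-h_i(s)$. Thus

$$b_i^Tu_i(p,s)<0\qquad\text{if }\|b_i\|=\beta\text{ and }s\in A_i.\tag{2.8}$$

By compactness, (2.7) and (2.8) remain true for some $t\in(0,\beta)$, which we fix.

Apply Kakutani's fixed point theorem to $(p,\zeta)\mapsto\{\operatorname{proj}_Q(p+\zeta)\}\times\Theta(p,t)$ on the product of $Q$ and a large closed ball. We obtain $p\in Q$ and $\zeta\in\Theta(p,t)$ with $\zeta$ in the normal cone of $Q$ at $p$. By (2.7) and (2.8), $p$ cannot lie on the boundary of $Q$. So $\zeta=0$.

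It follows that all $\mu_i(p,t)$ are equal. Moreover, $A_i(p,t)$ has at least two points for $i\in J$. Otherwise it would equal $\{0\}$, which is impossible because $\nabla^2_{ss}\Psi_i(p,t,0)=-tI$.

For small $\beta$, the set $S(x(p,t))$ lies in $\bigcup_iN_i$. Hence it meets every $N_i$, and it meets $N_i$ in at least two points when $i\in J$. As $\beta\to0$, we have $x(p,t)\to\bar x$, and its solutions in $N_i$ tend to $y_i$. ■

We can now prove the lower bound.

**Theorem 2.1** *Under Assumption 2.1, let $\{W_\rho\}$ be admissible. For every $\bar x\in\operatorname{int}X$ and every open neighborhood $U\subseteq X$ of $\bar x$,*

$$\liminf_{\rho\to\infty}\ \rho\sup_{x\in U}e_{W_\rho}(x)\ge\kappa(\bar x).$$

**Proof.** Denote the left side by $E$, and let $\rho_k$ be a sequence realizing it. Fix any $\hat x\in U$ and use the notation (2.3) at $\hat x$. Along a subsequence, $\nabla W_{\rho_k}(\hat x)$ converges to some $\xi$. For $i\ne j$ and $\tau<\varphi(a_i,a_j,\xi)$, Lemma 2.1 provides points at which

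$$\rho_ke_{W_{\rho_k}}\ge\rho_k(v_i-v_j)\ge\tau-o(1).$$

Hence $E\ge\kappa_0(\hat x)$ for every $\hat x\in U$.

Now take $x^k\to\bar x$ from Lemma 2.2, and let $\xi^k\in\partial V(x^k)$ attain $\kappa_0(x^k)$. We may assume $\xi^k\to\bar\xi$. For large $k$ we have $\kappa_0(x^k)\le E$. By Lemma 2.2 and the continuity of $\varphi$,

$$\varphi(\nabla_xf(\bar x,y),\nabla_xf(\bar x,y'),\bar\xi)\le E\qquad\text{for all }(y,y')\in P(\bar x).$$

Therefore $\kappa(\bar x)\le E$. ■

A single family attains this bound at all points. It is a Moreau envelope (see [7]) with a variable shift.

**Theorem 2.2** *Under Assumption 2.1, $\kappa$ is upper semicontinuous on $X$, and there is an admissible family such that*

$$\limsup_{X\ni x\to\bar x,\ \rho\to\infty}\rho\,e_{W_\rho}(x)\le\kappa(\bar x)\qquad\text{for every }\bar x\in X.$$

*For this family, $\sup_Xe_{W_\rho}\le(\max_X\kappa+o(1))/\rho$.*

**Proof.** (i) *Choice of the shift.* Fix $\eta>0$. Let $\hat x\in X$, and let $\hat\xi$ attain $\kappa(\hat x)$. We claim that there is $\hat\delta\in(0,\eta]$ such that

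$$\varphi(\nabla_xf(x,y),\nabla_xf(x,y'),\hat\xi)\le\kappa(\hat x)+\eta\tag{2.9}$$

whenever the following three conditions hold:

- $x\in X$ and $\|x-\hat x\|<\hat\delta$;
- $y,y'$ are stationary for $x$, with values at most $V(x)+\hat\delta$;
- $y\ne y'$ or $y$ is degenerate.

Otherwise there are counterexamples with $\hat\delta\to0$, whose pairs converge along a subsequence to a pair in $S(\hat x)\times S(\hat x)$. Near a nondegenerate stationary point, the stationary point is unique and nondegenerate, by the implicit function theorem. So the limit pair belongs to $P(\hat x)$. This contradicts the continuity of $\varphi$ and proves the claim. The claim also shows that $\kappa$ is upper semicontinuous.

Cover $X$ by finitely many of these balls, with centers $x_l$, radii $\delta_l$ and vectors $\xi_l$. Take smooth functions $\chi_l\ge0$, supported in the balls, with sum one on $X$. Put $\xi(x):=\sum_l\chi_l(x)\xi_l$.

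(ii) *The smoothing function.* After multiplying $f$ by a nonnegative cutoff in $x$ that equals one near $X$, we may assume that $\|\nabla_xf\|\le G$ and $\|\nabla^2_{xx}f\|\le C$ on $\mathbb R^n\times Y$. Then $V$ is $G$-Lipschitz and $V-\frac C2\|\cdot\|^2$ is concave. For $\sigma>2C$, let

$$M_\sigma(x):=\max_z\Big\{V(z)-\frac\sigma2\|z-x\|^2\Big\}.$$

The function $M_\sigma+\frac\sigma2\|\cdot\|^2$ is convex. The function $M_\sigma-\frac\sigma2\|\cdot\|^2$ is concave, being a partial maximum of a jointly concave function. Hence $M_\sigma$ has a $\sigma$-Lipschitz gradient. At the maximizer $z$ we have $\nabla M_\sigma(x)=\sigma(z-x)\in\partial V(z)$, so $\|\nabla M_\sigma\|\le G$. Define

$$\begin{aligned}W^\eta_\sigma(x)&:=\max_z\Big\{V(z)-\xi(x)^T(z-x)-\frac\sigma2\|z-x\|^2\Big\}\\&\phantom{:}=M_\sigma(\tilde x)+\frac{\|\xi(x)\|^2}{2\sigma},\qquad\tilde x:=x-\frac{\xi(x)}\sigma.\end{aligned}\tag{2.10}$$

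Its gradient is $\nabla M_\sigma(\tilde x)+\sigma^{-1}\nabla\xi(x)^T(\xi(x)-\nabla M_\sigma(\tilde x))$. Thus there is a constant $C_\eta$ such that, for large $\sigma$:

- $0\le W^\eta_\sigma-V\le C_\eta/\sigma$;
- $\nabla W^\eta_\sigma$ is $(\sigma+C_\eta)$-Lipschitz;
- for each $x$ there is $z$ with $\|z-x\|\le C_\eta/\sigma$ and $\operatorname{dist}(\nabla W^\eta_\sigma(x),\partial V(z))\le C_\eta/\sigma$.

(iii) *The gap.* Let $x\in X$ and $y\in S_{W^\eta_\sigma}(x)$, with $\Delta:=f(x,y)-V(x)>0$. Choose $y'\in S(x)$, and put $a:=\nabla_xf(x,y)$ and $b:=\nabla_xf(x,y')$. For $0<t\le1$ and all $z$,

$$\begin{aligned}V(z)&\le(1-t)f(z,y)+tf(z,y')\\&\le f(x,y)-t\Delta+((1-t)a+tb)^T(z-x)+\tfrac C2\|z-x\|^2.\end{aligned}$$

Substituting this in (2.10) gives

$$f(x,y)\le W^\eta_\sigma(x)\le f(x,y)-t\Delta+\frac{\|(1-t)a+tb-\xi(x)\|^2}{2(\sigma-C)}.$$

Hence $(\sigma-C)\Delta\le\varphi(a,b,\xi(x))$. We have $y\ne y'$, and $\Delta\le C_\eta/\sigma\le\min_l\delta_l$ for large $\sigma$. So (2.9) applies to each $l$ with $\chi_l(x)>0$. Since $\varphi$ is convex in its last argument, there is $\sigma_\eta$ such that, for all $\sigma\ge\sigma_\eta$, the three properties in (ii) hold and

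$$(\sigma-C)\,e_{W^\eta_\sigma}(x)\le\eta+\max\{\kappa(x'):x'\in X,\ \|x'-x\|\le\eta\},\qquad x\in X.\tag{2.11}$$

Finally let $\eta=\eta(\rho)\to0$ so slowly that $C_\eta/\rho\to0$ and $\rho-C_\eta\ge\sigma_\eta$. Set $W_\rho:=W^\eta_{\rho-C_\eta}$. This family is admissible by (ii). Both estimates follow from (2.11) and the upper semicontinuity of $\kappa$. ■

**Corollary 2.1** *Under Assumption 2.1, for every $\bar x\in\operatorname{int}X$,*

$$\min_{\{W_\rho\}\ \mathrm{admissible}}\ \ \limsup_{x\to\bar x,\ \rho\to\infty}\rho\,e_{W_\rho}(x)=\kappa(\bar x).$$

*Moreover, $\kappa(\bar x)>0$ if and only if $S(\bar x)$ has at least three points or consists of two degenerate points.*

**Proof.** The equality combines Theorems 2.1 and 2.2. By (2.2), $\kappa(\bar x)=0$ exactly when some point lies on all segments $[a_i,a_j]$ with $(y_i,y_j)\in P(\bar x)$. This holds for $r=1$. For $r=2$ it fails exactly when both $\{a_1\}$ and $\{a_2\}$ are among the segments. For $r\ge3$ it fails because the three sides of a triangle have no common point. ■

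For instance, suppose that the $r\ge2$ solutions are nondegenerate and that the $a_i$ are the vertices of a regular simplex with edge length $\ell$. By convexity and symmetry its center is an optimal $\xi$, and (2.2) gives

$$\kappa(\bar x)=\frac{\ell^2}2\left(\sqrt{2-\frac2r}-1\right).\tag{2.12}$$

The uniform error behaves differently. Taking $d=\xi-a_j$ in (2.4) shows that $\sup_U(W_\rho-V)\ge(R^2/2-o(1))/\rho$, where $R$ is the radius of the smallest ball containing $\partial V(\bar x)$. Here $R>0$ already for $r=2$, while (2.12) vanishes. The next section exploits this difference.

## 3 Exact smoothing and a corrected entropy function

For the positive results of this section we exclude degenerate solutions.

**Assumption 3.1** *For every $x\in X$, all points of $S(x)$ are nondegenerate and $f$ is regular at $x$.*

Under this assumption we can shrink the balls $B_i$ and cover $X$ by finitely many open sets $U$ on which (2.3) has the following additional properties. The function $f(x,\cdot)$ is uniformly strongly convex on each $B_i$. The minimizers $y_i(x)$ are smooth and stay away from the boundary of $B_i$. Finally, for one $\delta>0$ common to all the sets $U$,

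$$f(x,y)\ge V(x)+\delta\qquad\text{for }x\in U,\ y\in Y\setminus\textstyle\bigcup_iB_i.\tag{3.1}$$

**Theorem 3.1** *Let Assumption 3.1 hold, and suppose that $|S(x)|\le2$ on $X$. There is an admissible family of $C^\infty$ functions that are exact for all large $\rho$. At each feasible point, the active constraints among $f-W_\rho\le0$ and $\nabla_yf=0$ have linearly independent gradients.*

**Proof.** For $x$ near $X$, choose $y\in S(x)$ and set

$$D(x):=\inf\{f(x,y')-V(x):y'\ne y\text{ is stationary for }x\}\in[0,\infty].$$

Take a smooth $\omega$ on $[0,\infty)$ with $0\le\omega'\le\frac12$, such that $\omega(t)=t/2$ for $t\le1$ and $\omega$ is constant for $t\ge2$. Put $\omega(\infty):=\omega(2)$ and

$$W_\rho:=V+\rho^{-1}\omega(\rho D).$$

Let $\rho>2/\delta$. On a set $U$ with $r=1$, the function $W_\rho-v_1$ is a positive constant. On a set $U$ with $r=2$, (3.1) gives

$$W_\rho=\min\{v_1,v_2\}+\rho^{-1}\omega(\rho|v_1-v_2|).$$

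This equals $(v_1+v_2)/2$ where $\rho|v_1-v_2|\le1$. So $W_\rho$ is smooth near $X$, its gradient is a convex combination of the $\nabla v_i$, and its Hessian is $O(\rho)$. Only indices with $v_i\le V+2/\rho$ receive positive weight. After a cutoff away from $X$ and a constant rescaling of $\rho$, the family is admissible.

We have $V\le W_\rho<V+\delta$, so only the points $y_i(x)$ can be accepted. If $v_1<v_2$, then $W_\rho\le(v_1+v_2)/2<v_2$, and symmetrically if $v_2<v_1$. This proves exactness.

The inequality constraint is inactive when $|S(x)|=1$. At a tie its gradient is $(\pm(a_1-a_2)/2,0)\ne0$. The Jacobian of $\nabla_yf$ has a nonsingular $y$-block, so the active gradients are independent in both cases. ■

**Corollary 3.1** *If $n=1$, the conclusions of Theorem 3.1 hold under the generic Assumption 2.1.*

**Proof.** The target space of $T$ has dimension at least $r-1+2|J|$. Surjectivity therefore forces $J=\emptyset$ and $r\le2$. ■

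With three solutions exactness is impossible, even without gradient consistency or the inequality $W\ge V$.

**Theorem 3.2** *Let $f$ be regular at $\bar x\in\operatorname{int}X$, with $|S(\bar x)|\ge3$. Then no function differentiable at $\bar x$ is exact. Moreover, there is $c>0$ with the following property. If $L\ge1$ and $W$ has an $L$-Lipschitz gradient on $X$, then the feasible sets of* (CP) *and $(\mathrm{CP}_W)$ are at Hausdorff distance at least $c/L$.*

**Proof.** Suppose that the second assertion fails. Then there are functions $W_k$ with constants $L_k$ for which the distance is $o(1/L_k)$. Increasing $L_k$ if necessary, we may also assume $L_k\to\infty$. There are points $x^k=\bar x+o(1/L_k)$ with $S_{W_k}(x^k)\ne\emptyset$, so that $W_k(x^k)\ge V(x^k)$.

Put $\xi^k:=\nabla W_k(x^k)$ and $\alpha:=\|a_1-a_2\|/2$. After passing to a subsequence and possibly exchanging the indices $1$ and $2$, we have $\|\xi^k-a_1\|\ge\alpha$, and $(\xi^k-a_1)/\|\xi^k-a_1\|$ tends to a unit vector $u$.

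Take any $d$ with $\alpha u^Td>\frac12\|d\|^2$, and let $z^k:=x^k+d/L_k$. By (2.3), for large $k$,

$$L_k\big(W_k(z^k)-v_1(z^k)\big)\ge(\xi^k-a_1)^Td-\tfrac12\|d\|^2-o(1)>0.\tag{3.2}$$

Thus $(z^k,y_1(z^k))$ is feasible for $(\mathrm{CP}_{W_k})$. The function $f-V$ is Lipschitz on $X\times Y$ and vanishes on the feasible set of (CP). Hence $v_1(z^k)-V(z^k)=o(1/L_k)$, and (2.3) gives $(a_j-a_1)^Td\ge0$ for all $j$.

The positive multiples of these $d$ fill the half-space $u^Td>0$. So both $a_2-a_1$ and $a_3-a_1$ are multiples of $u$, contradicting affine independence.

If $W$ is exact and differentiable at $\bar x$, then (3.2) holds with $W_k=W$, $x^k=\bar x$ and $L_k=k$. The same contradiction follows. ■

The constructions in Theorems 2.2 and 3.1 use the lower level solutions. Much of the gain is also available from one integral of the kind used in [14]. For an integer $q\ge2$, put

$$p_\rho(x,y):=\big((\det\nabla^2_{yy}f(x,y))^2+\rho^{-1}\big)^{1/4},$$

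$$\Gamma_\rho(x):=-\rho^{-1}\ln\left(\frac1q\Big(\frac\rho{2\pi}\Big)^{m/2}\int_Yp_\rho(x,y)\exp[-\rho f(x,y)]\,dy\right).$$

The weight $p_\rho$ cancels the determinant in Laplace's formula.

**Theorem 3.3** (a) *The family $\{\Gamma_\rho\}$ satisfies Definition 2.1* (a)*, and $\|\nabla^2\Gamma_\rho\|=O(\rho)$ on $X$.*

(b) *Let Assumption 3.1 hold, with $|S(x)|\le q$ on $X$. Fix a sufficiently large constant $C$ and put $W_\rho:=\Gamma_\rho+C\rho^{-2}$. Then, for large $\rho$, $W_\rho\ge V$ on $X$ and*

$$\sup_Xe_{W_\rho}\le\frac{\ln(q-1)}\rho+O(\rho^{-2}).$$

*In particular, the gap is $O(\rho^{-2})$ when $q=2$.*

(c) *Let Assumption 3.1 hold, with $|S(\bar x)|\ge2$ at some $\bar x\in\operatorname{int}X$. Then*

$$\sup_Xe_{\gamma_\rho}=\frac{m\ln\rho}{2\rho}+O(\rho^{-1}).$$

**Proof.** (a) On compact sets we have $|\ln p_\rho|=O(\ln\rho)$, $\|\nabla_x\ln p_\rho\|=O(\rho^{1/2})$ and $\|\nabla^2_{xx}\ln p_\rho\|=O(\rho)$. Let $f_\rho:=f-\rho^{-1}\ln p_\rho$. Then $f_\rho\to f$ and $\nabla_xf_\rho\to\nabla_xf$ uniformly on compact sets, and $\nabla^2_{xx}f_\rho$ stays bounded. For the probability density on $Y$ proportional to $\exp[-\rho f_\rho(z,\cdot)]$,

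$$\nabla\Gamma_\rho(z)=\mathbb E\,\nabla_xf_\rho,\qquad\nabla^2\Gamma_\rho(z)=\mathbb E\,\nabla^2_{xx}f_\rho-\rho\operatorname{Cov}(\nabla_xf_\rho).$$

This gives the Hessian bound. For each $\epsilon>0$, the set $\{y\in Y:f(x,y)<V(x)+\epsilon\}$ has positive volume. Consequently, as $z\to x$ and $\rho\to\infty$, we have $\Gamma_\rho(z)\to V(x)$, and the probability of each neighborhood of $S(x)$ tends to one. Danskin's formula now gives gradient consistency.

(b) We use Laplace's formula [12, Chapter IX]: for a smooth positive amplitude $A$, uniformly on each set $U$,

$$\Big(\frac\rho{2\pi}\Big)^{m/2}\int_{B_i}A\,e^{-\rho f}\,dy=\frac{A(x,y_i(x))\,e^{-\rho v_i(x)}}{\sqrt{\det\nabla^2_{yy}f(x,y_i(x))}}\,\big(1+O(\rho^{-1})\big).\tag{3.3}$$

On $B_i$ we have $p_\rho=(\det\nabla^2_{yy}f)^{1/2}(1+O(\rho^{-1}))$. By (3.1), the rest of $Y$ makes an exponentially small relative contribution. Hence, for large $C$,

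$$|\Gamma_\rho-\Lambda_\rho|\le C\rho^{-2},\qquad\Lambda_\rho:=-\rho^{-1}\ln\Big(\frac1q\sum_{l=1}^re^{-\rho v_l}\Big).$$

Since $r\le q$, for large $\rho$ we obtain

$$V\le\Lambda_\rho\le W_\rho\le\Lambda_\rho+2C\rho^{-2}<V+\delta.$$

Thus every accepted point is one of the $y_i(x)$. If its gap $\Delta=v_i-V$ is positive, then $v_i\le W_\rho$ implies

$$1+e^{\rho\Delta}\le\sum_{l=1}^re^{\rho(v_i-v_l)}\le q\,e^{2C/\rho}.$$

Solving for $\Delta$ gives the estimate.

(c) Formula (3.3) with $A=1$ gives $\gamma_\rho-V=\frac{m\ln\rho}{2\rho}+O(\rho^{-1})$ uniformly on $X$. This proves the upper bound. By (2.3) and $a_1\ne a_2$, the continuous function $v_1-V$ takes every sufficiently small positive value near $\bar x$. At a point where it equals $\min_X(\gamma_\rho-V)$, the point $y_1(x)$ is accepted. This proves the lower bound. ■

## 4 Examples

**Example 4.1 (Mirrlees' problem)** [9] Let $Y=[-2,2]$ and

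$$f(x,y)=-x\exp[-(y+1)^2]-\exp[-(y-1)^2].$$

At $x=1$ the lower level has two nondegenerate solutions $\pm y^*$, where $y^*=\tanh2y^*\approx0.9575$. Their $x$-derivatives differ. So Assumption 3.1 holds, with $|S(x)|\le2$, on a small interval $X$ around $1$.

On this interval the gap of $\gamma_\rho$ is $\frac{\ln\rho}{2\rho}+O(\rho^{-1})$. The corrected function of Theorem 3.3 (b), with $q=2$, has gap $O(\rho^{-2})$. The function of Theorem 3.1 has gap zero for all large $\rho$.

**Example 4.2 (A stable triple tie)** Let $X\subseteq\mathbb R^2$ be a small closed disc centered at the origin, let $Y=[-\pi,\pi]$, and put

$$f(x,y):=-\cos3y+x_1\cos y+x_2\sin y,\qquad F(x,y):=f\big(x,y+\tfrac{2\pi}3\big)-f(x,y)+\|x\|^2.$$

The set $S(0)$ consists of the nondegenerate points $y_1=-\frac{2\pi}3$, $y_2=0$ and $y_3=\frac{2\pi}3$. The vectors $a_i=(\cos y_i,\sin y_i)$ form an equilateral triangle with side $\sqrt3$. For small $X$, Assumption 3.1 holds and the origin is the only triple tie. By (2.12),

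$$\max_X\kappa=\kappa(0)=\sqrt3-\tfrac32.$$

Periodicity gives $F+(f-V)\ge\|x\|^2$. Hence (CP) has optimal value zero and is globally partially calm with modulus one. We claim that every admissible family, even one designed for this $F$, satisfies

$$\liminf_{\rho\to\infty}\ \rho\big(\operatorname{val}(\mathrm{CP})-\operatorname{val}(\mathrm{CP}_{W_\rho})\big)\ge\sqrt3-\tfrac32.\tag{4.1}$$

Take a sequence realizing the lower limit along which $\nabla W_\rho(0)\to\xi$. With indices modulo three,

$$\rho F\big(d/\rho,y_i(d/\rho)\big)\to-(a_i-a_{i+1})^Td.$$

By Lemma 2.1, the lower limit is at least $\max_i\varphi(a_i,a_{i+1},\xi)$. This function of $\xi$ is convex and invariant under rotation by $2\pi/3$. Its minimum is therefore attained at $\xi=0$, where it equals $\sqrt3-\frac32$. This proves (4.1). By (1.1), the family of Theorem 2.2 attains equality.

The map $(v_2-v_1,v_3-v_1)$ is a submersion at the origin. So a regular triple tie persists under all $C^2$-small perturbations of $f$. The same is true after adding unused upper level variables, and further lower level variables that range over $[-1,1]$ and enter through their squares. By Theorem 3.2, for every $n\ge2$ and $m\ge1$ there is thus a nonempty open set of lower level objectives with no differentiable exact smoothing. The restriction $n=1$ in Corollary 3.1 cannot be removed.
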